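\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{{\mathcal{I}}}
\newcommand{\J}{{\mathcal{J}}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\BNLP}{\mathrm{BNLP}}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\lin}{{\mathrm{lin}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hf}{\tfrac12}
\newcommand{\rB}{\rho_{\mathrm B}}
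\newcommand{\rS}{\rho_{\mathrm S}}

\title{Sharp Local Convergence Rates for Unregularized Sequential Quadratic Programming with Complementarity Constraints at B-Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential quadratic programming with complementarity constraints (SQPCC) solves a mathematical program with complementarity constraints (MPCC) through subproblems that keep the complementarity structure.
Its existing local theory needs a unique multiplier and covers only S-stationary points.
We analyze the full-step method, with unregularized subproblems, at B-stationary points under MPCC--MFCQ.
The Hessian approximations are positive semidefinite and close to a fixed matrix $B$ that is positive definite on the span of the critical cones, and the steps are taken on the branches through the solution.
Suppose that each branch has one multiplier whose Lagrangian Hessian lies between $\alpha B$ and $\beta B$ on this span, and that each step is at least as good in the subproblem as staying on the previous branch.
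We determine the exact worst-case linear rate.
It is the maximum of $|z|+|z-\frac12|$ over the complex disc with diameter $[1-\beta,1-\alpha]$, and over the diameter alone if one multiplier serves all branches.
A relative Hessian error $\kappa$ thus gives the rate $\frac12+2\kappa$ and the sharp threshold $\kappa<\frac14$.
Without the comparison with the previous branch, S-stationary subproblem solutions can move away from the solution at any rate, even for $\kappa=0$.
We also show that, under MPCC--MFCQ, linear convergence for all large multiples $B$ of the identity is equivalent to quadratic growth.
Finally, we give an example in which the exact-Hessian method with globally solved subproblems is repelled from a minimizer, although classical SQP converges quadratically on every branch.
\end{abstract}

\section{Introduction}\label{sec:intro}
We are concerned with Newton-type methods for the mathematical program with complementarity constraints (MPCC)
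\begin{equation}\label{eq:mpcc}
\min_{w\in\R^n}\ f(w)\quad\text{s.t.}\quad h(w)=0,\quad g(w)\le0,\quad 0\le G(w)\perp H(w)\ge0,
\end{equation}
with twice continuously differentiable functions $f:\R^n\to\R$, $h:\R^n\to\R^{m_h}$, $g:\R^n\to\R^{m_g}$ and $G,H:\R^n\to\R^m$.
Deciding for each $i$ whether $G_i$ or $H_i$ vanishes splits \eqref{eq:mpcc} into nonlinear programs (NLPs), called branches.
A feasible point is B-stationary if every branch through it has a Lagrange multiplier there, and S-stationary if these branches have a multiplier in common.
The two notions agree under the MPCC linear independence constraint qualification (MPCC--LICQ).
Under the Mangasarian--Fromovitz version (MPCC--MFCQ), local minimizers are B-stationary but need not be S-stationary~\cite{Scheel2000}.

Sequential quadratic programming with complementarity constraints (SQPCC) is due to Scholtes~\cite{Scholtes2004}.
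Each iteration solves a quadratic program with complementarity constraints (QPCC), so the branch is chosen by the subproblem.
This distinguishes it from piecewise SQP~\cite{Luo1996} and makes it attractive for model predictive control of hybrid systems~\cite{NurkanovicRT}.
Nurkanovi\'c~\cite{Nurkanovic2026} proved that, near an S-stationary point with a unique multiplier and a second-order sufficient condition, there is a convergent sequence of S-stationary points of the QPCCs.
His result allows a Hessian error $\kappa$ in the sense of Bock~\cite{Bock1987}.
He proposed the extension to MPCC--MFCQ and to B-stationary points as an open direction, and expected it to require regularized subproblems that are solved to B-stationarity.

This expectation reflects the experience with NLPs.
Nonunique multipliers can spoil the quadratic error reduction of an SQP step, and the usual remedy is dual stabilization~\cite{Wright1998,Fernandez2010,Izmailov2014}; see \cite{Hang2026,Wu2026} for recent developments.
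Without stabilization, Bonnans~\cite{Bonnans1994} assumes a unique multiplier, while Anitescu~\cite{Anitescu2002} obtains linear convergence under MFCQ with a constant Hessian and a line search.
For MPCCs, there are globally convergent methods based on subproblems with complementarity constraints~\cite{Benko2016,Leyffer2007,NurkanovicLeyffer}, and methods that compute B-stationary points of a single QPCC~\cite{Hu2026}.
To our knowledge, the local behavior of unregularized full-step SQPCC at a B-stationary point that is not S-stationary has not been determined.
The difficulty is that different branches then have different Lagrangians, whereas the QPCC has only one Hessian, and the branch may change at every iteration.

\subsection{Contributions.}
The convergence results concern positive semidefinite Hessian approximations close to a fixed matrix $B$, which is positive definite on the span of the critical cones.
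Constant and Gauss--Newton approximations are typical examples.
As in~\cite{Nurkanovic2026}, the subproblem solutions are taken on the branches through the reference point.
The rates are R-linear.
\begin{enumerate}
\item Theorem~\ref{th:main} proves local convergence of unregularized SQPCC to B-stationary points under MPCC--MFCQ, with an explicit rate.
Each step must be \emph{monotone}, that is, no worse in the subproblem than staying on the previous branch.
The Hessian condition involves only one multiplier per branch.
All other multipliers may have arbitrary, even indefinite, Hessians, and no strict complementarity is needed.
For a relative error $\kappa<\frac14$, every rate above $\frac12+2\kappa$ is achieved.
For the elastic reformulation, the same holds without a constraint qualification (Corollary~\ref{cor:elastic}).

\item Theorem~\ref{th:sharp} shows that the rates are exact in the worst case, for all spectral bounds and even for globally solved subproblems.
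It also shows that monotonicity cannot be replaced by B-stationarity or S-stationarity of the subproblem solutions.

\item Theorem~\ref{th:growth} shows that, under MPCC--MFCQ, a B-stationary point attracts the iterates linearly for all large multiples $B$ of the identity if and only if quadratic growth holds there.

\item Proposition~\ref{prop:exact} gives an MPCC whose branches all have a unique multiplier and satisfy the strong second-order sufficient condition.
Nevertheless, exact-Hessian SQPCC with globally solved subproblems leaves a fixed neighborhood of the minimizer from an open cone of primal starting points.
\end{enumerate}
Thus, linear convergence to B-stationary points needs no relaxation or stabilization of the linearized constraints, while the exact-Hessian method does need a safeguard.

\subsection{Outline.}
Section~\ref{sec:prelim} collects the optimality conditions.
Section~\ref{sec:sqpcc} states the method and proves the convergence results.
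Section~\ref{sec:examples} contains the matching lower bounds and the counterexample, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\nabla F$ for the transposed Jacobian of $F$.
For a symmetric positive semidefinite matrix $B$, written $B\succeq0$, let $\langle x,y\rangle_B=x^\top By$ and $\|x\|_B^2=\langle x,x\rangle_B$.
Superscripts count iterations.
The unit vectors of $\R^2$ are $e_1$ and $e_2$.

\section{Preliminaries on mathematical programs with complementarity constraints}\label{sec:prelim}

\subsection{First-order optimality conditions}
Fix a feasible point $\bar w$ of \eqref{eq:mpcc}.
Collect the constraint functions in $F=(h,g,-G,-H)$ and the multipliers in $\eta=(\lambda,\mu,\xi,\nu)$.
The MPCC--Lagrangian and its Hessian at $\bar w$ are
\[
\Lag(w,\eta)=f(w)+\eta^\top F(w),\qquad W(\eta)=\nabla^2_{ww}\Lag(\bar w,\eta).
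\]
For $\I\subseteq\{1,\dots,m\}$, the branch $\BNLP_\I$ replaces the complementarity constraints by $G_i=0\le H_i$ for $i\in\I$ and $H_i=0\le G_i$ for $i\notin\I$.
We write its constraints as $F(w)\in K_\I$, where $K_\I$ is a product of factors $\{0\}$ and $(-\infty,0]$, with polar cone $K_\I^\circ$.
Let $\PP$ be the set of all $\I$ for which $\bar w$ is feasible for $\BNLP_\I$.
The multiplier set of such a branch is
\[
\Lambda_\I=\{\eta\in K_\I^\circ\mid \nabla_w\Lag(\bar w,\eta)=0,\ \eta^\top F(\bar w)=0\}.
\]
The point $\bar w$ is \emph{B-stationary} if $\Lambda_\I\ne\emptyset$ for all $\I\in\PP$, and \emph{S-stationary} if $\bigcap_{\I\in\PP}\Lambda_\I\neq\emptyset$.

\begin{assumption}\label{ass:main}
The point $\bar w$ is B-stationary, and every $\BNLP_\I$ with $\I\in\PP$ satisfies the MFCQ at $\bar w$.
\end{assumption}

Under this assumption each $\Lambda_\I$ is a nonempty polytope.
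We use the term MPCC--MFCQ as in \cite{Scheel2000,NurkanovicLeyffer}.
It means the MFCQ for the tightened NLP, in which all $G_i$ and $H_i$ that vanish at $\bar w$ are equality constraints.
(The definition in~\cite{Nurkanovic2026} refers to the relaxed NLP instead.)
MPCC--MFCQ implies the MFCQ for each branch.
Indeed, the equality gradients of the tightened NLP are linearly independent, so its Mangasarian--Fromovitz direction can be perturbed to increase those active $G_i$ and $H_i$ that the branch treats as inequalities.

\subsection{Second-order optimality conditions}
Let $\mathcal T_\I$ be the cone of all $d$ with $\nabla F_i(\bar w)^\top d=0$ for the equality constraints of $\BNLP_\I$ and $\nabla F_i(\bar w)^\top d\le0$ for its active inequalities.
If $\Lambda_\I\neq\emptyset$, then $\nabla f(\bar w)^\top d\ge0$ on $\mathcal T_\I$.
The critical cones and their common span are
\[
\C_\I=\{d\in\mathcal T_\I\mid\nabla f(\bar w)^\top d=0\},\qquad \Sp=\operatorname{span}\bigcup_{\I\in\PP}\C_\I .
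\]
\emph{Quadratic growth} holds at $\bar w$ if $f(w)\ge f(\bar w)+c\|w-\bar w\|^2$ for some $c>0$ and all feasible $w$ near $\bar w$.
Near $\bar w$, the feasible set is the union of the branches in $\PP$.
We may therefore apply the classical no-gap second-order conditions for NLPs \cite[Sections~3.2 and~3.3]{BonnansShapiro} branch by branch.
Under Assumption~\ref{ass:main}, they say that quadratic growth is equivalent to
\begin{equation}\label{eq:nogap}
\psi_\I(d):=\max_{\eta\in\Lambda_\I}d^\top W(\eta)d>0\qquad\text{for all }\I\in\PP\text{ and }d\in\C_\I\setminus\{0\}.
\end{equation}

\section{Sequential quadratic programming with complementarity constraints}\label{sec:sqpcc}
Throughout this section, $B\succeq0$ is a fixed matrix that is positive definite on $\Sp$.
Assumption~\ref{ass:main} holds everywhere except in Corollary~\ref{cor:elastic}.
In the proofs we normalize $\bar w=0$ and $f(\bar w)=0$.

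\subsection{Method statement}
For a function $\varphi$, put $\varphi^\lin(w;u)=\varphi(w)+\nabla\varphi(w)^\top(u-w)$.
Given an iterate $w^k$ and a matrix $B^k\succeq0$, the next iterate is obtained from the QPCC
\begin{equation}\label{eq:qpcc}
\begin{aligned}
\min_{u\in\R^n}\quad& f^\lin(w^k;u)+\hf\|u-w^k\|_{B^k}^2\\
\text{s.t.}\quad& h^\lin(w^k;u)=0,\quad g^\lin(w^k;u)\le0,\quad 0\le G^\lin(w^k;u)\perp H^\lin(w^k;u)\ge0 .
\end{aligned}
\end{equation}
Its branch $\QP_\I(w^k,B^k)$ is the convex quadratic program with the same objective and the constraint $F^\lin(w^k;u)\in K_\I$.
We denote the optimal value of this branch by $v_\I(w^k,B^k)$.

\begin{definition}\label{def:seq}
A finite or infinite sequence $\{w^k\}$ is a \emph{branch sequence} if each $w^{k+1}$ solves $\QP_{\I_{k+1}}(w^k,B^k)$ for some $\I_{k+1}\in\PP$.
It is \emph{monotone} if
\begin{equation}\label{eq:monotone}
v_{\I_{k+1}}(w^k,B^k)\le v_{\I_k}(w^k,B^k)\qquad\text{for all }k\ge1,
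\end{equation}
and \emph{optimal} if $v_{\I_{k+1}}(w^k,B^k)\le v_\I(w^k,B^k)$ for all $k\ge0$ and $\I\in\PP$.
\end{definition}

These classes correspond to different ways of solving \eqref{eq:qpcc}.
Let $U$ be an open ball around $\bar w$ such that $F_i^\lin(w;u)<0$ whenever $F_i(\bar w)<0$ and $w,u\in U$.
For $w^k\in U$, only branches in $\PP$ contain points of $U$.
A B-stationary point of \eqref{eq:qpcc} solves every branch that contains it, by convexity.
Hence every SQPCC sequence in $U$ that consists of B-stationary or S-stationary points of the QPCCs is a branch sequence.
It is monotone if the QPCC solver first solves the previous branch and afterwards only decreases the objective.
Global QPCC solutions in $U$ give an optimal sequence.
Conversely, optimal steps in $U$ are local minimizers and B-stationary points of \eqref{eq:qpcc}.

\begin{definition}\label{def:rate}
One of these three classes \emph{converges locally with rate} $r\in(0,1)$ if there are $\varepsilon,\Gamma>0$ such that every sequence in the class with $\|w^0-\bar w\|\le\varepsilon$ and $\|B^k-B\|\le\varepsilon$ for all $k$ satisfies
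\[
\|w^k-\bar w\|\le\Gamma r^k\|w^0-\bar w\|\qquad\text{for all }k.
\]
\end{definition}
By Lemma~\ref{lem:bound} below, all branches in $\PP$ then remain solvable if $\varepsilon$ is small, so the sequence can always be continued within its class.

\subsection{Rescaled subproblems}
Since the multipliers of the subproblems may jump from one iteration to the next, we work with the primal error alone and rescale it.
The following lemma is in the spirit of directional sensitivity analysis with nonunique multipliers~\cite[Chapter~4]{BonnansShapiro}.

\begin{lemma}\label{lem:limit}
Let $\I\in\PP$, $\delta_j\downarrow0$ and $0\preceq B_j\to B$.
Let $u_j$ solve $\QP_\I(w_j,B_j)$, and suppose that $(w_j-\bar w)/\delta_j\to x$ and $(u_j-\bar w)/\delta_j\to y$.
Then $y\in\C_\I$, and there is $\eta\in\Lambda_\I$ such that $b:=W(\eta)x+B(y-x)$ satisfies
\begin{gather}
b^\top y=0,\qquad b^\top d\ge0\quad\text{for all }d\in\C_\I,\label{eq:lima}\\
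x^\top W(\eta')(y-\hf x)\le x^\top W(\eta)(y-\hf x)\quad\text{for all }\eta'\in\Lambda_\I.\label{eq:limb}
\end{gather}
Moreover, along a subsequence,
\begin{equation}\label{eq:limc}
\delta_j^{-2}\big(v_\I(w_j,B_j)-f(\bar w)\big)\to x^\top W(\eta)(y-\hf x)+\hf\|y-x\|_B^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\varphi_j^\lin=\varphi^\lin(w_j;u_j)$.
For a twice continuously differentiable scalar function $\varphi$, Taylor expansion of $\varphi$ and $\nabla\varphi$ gives
\begin{equation}\label{eq:taylor}
\varphi_j^\lin=\varphi(0)+\nabla\varphi(0)^\top u_j+\delta_j^2\,x^\top\nabla^2\varphi(0)(y-\hf x)+o(\delta_j^2).
\end{equation}
Let $\eta_j\in K_\I^\circ$ be a multiplier for $u_j$, so that
\begin{equation}\label{eq:qpkkt}
\nabla_w\Lag(w_j,\eta_j)+B_j(u_j-w_j)=0,\qquad \eta_j^\top F_j^\lin=0 .
\end{equation}
For large $j$, the components of $\eta_j$ with $F_i(0)<0$ vanish, so $\Lag(0,\eta_j)=0$.
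The sequence $\{\eta_j\}$ is bounded, since otherwise a limit point of $\eta_j/\|\eta_j\|$ would contradict the MFCQ.
Pass to a subsequence with $\eta_j\to\eta$.
Then $\eta\in\Lambda_\I$.
Put $a_j=\nabla_w\Lag(0,\eta_j)$.
Expanding the first equation in \eqref{eq:qpkkt} yields $a_j/\delta_j\to-b$.

By the second equation, $f_j^\lin=f_j^\lin+\eta_j^\top F_j^\lin$.
Applying \eqref{eq:taylor} to $f$ and to each $F_i$, we obtain
\begin{equation}\label{eq:flim}
\delta_j^{-2}f_j^\lin\to-b^\top y+x^\top W(\eta)(y-\hf x).
\end{equation}
For $\eta'\in\Lambda_\I$ we have $f_j^\lin\ge f_j^\lin+\eta'^\top F_j^\lin$, and $\Lag(\cdot,\eta')$ vanishes at $0$ together with its gradient.
Hence \eqref{eq:taylor} and \eqref{eq:flim} give
\begin{equation}\label{eq:combined}
x^\top W(\eta')(y-\hf x)\le-b^\top y+x^\top W(\eta)(y-\hf x).
\end{equation}

Dividing the linearizations of the constraints active at $0$ by $\delta_j$ shows that $y\in\mathcal T_\I$.
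Since $f_j^\lin=O(\delta_j^2)$, \eqref{eq:taylor} gives $\nabla f(0)^\top y=0$.
Thus $y\in\C_\I$.
For $d\in\C_\I$, the signs of $\eta_j$ imply $a_j^\top d\le0$, and therefore $b^\top d\ge0$.
In particular $b^\top y\ge0$, while \eqref{eq:combined} with $\eta'=\eta$ gives $b^\top y\le0$.
This proves \eqref{eq:lima}.
Now \eqref{eq:limb} and \eqref{eq:limc} follow from \eqref{eq:combined} and \eqref{eq:flim}.
\end{proof}

\begin{lemma}\label{lem:bound}
There are $\varepsilon_0>0$ and $M\ge1$ with the following property.
If $\I\in\PP$, $\|w-\bar w\|\le\varepsilon_0$, $B'\succeq0$ and $\|B'-B\|\le\varepsilon_0$, then $\QP_\I(w,B')$ has a solution, and every solution $u$ satisfies $\|u-\bar w\|\le M\|w-\bar w\|$.
\end{lemma}

\begin{proof}
As $\PP$ is finite, we may fix $\I$.
We first claim that there are $\varepsilon_1>0$ and $M\geq1$ such that a solution $u$ satisfies $\|u\|\le M\|w\|$ whenever $\|w\|$, $\|u\|$ and $\|B'-B\|$ are at most $\varepsilon_1$.
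Otherwise there are $w_j\to0$, $B_j\to B$ and solutions $u_j\to0$ with $\|u_j\|>j\|w_j\|$.
Along a subsequence, Lemma~\ref{lem:limit} applies with $\delta_j=\|u_j\|$, $x=0$ and a unit vector $y\in\C_\I$.
Then \eqref{eq:lima} reads $y^\top By=0$, which contradicts the positive definiteness of $B$ on $\Sp$.

Next let $(w_j,B_j)\to(0,B)$.
By the MFCQ, $\QP_\I(w_j,B_j)$ has feasible points that tend to $0$~\cite{Robinson1975}.
Let $u_j$ minimize its objective over the feasible points with $\|u\|\le\varepsilon_1$.
Every limit point $u$ of $\{u_j\}$ lies in $\mathcal T_\I$ and satisfies $\nabla f(0)^\top u+\hf\|u\|_B^2\le0$.
Both terms are nonnegative, so $u\in\C_\I$ and $\|u\|_B=0$, that is, $u=0$.
Consequently, for small $\varepsilon_0<\varepsilon_1/M$, the minimizer over the ball is interior, and by convexity it solves $\QP_\I(w,B')$.
The solution set is convex and, by the claim, misses the shell $M\|w\|<\|u\|\le\varepsilon_1$.
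It is therefore contained in the ball of radius $M\|w\|$.
\end{proof}

Fix one of the three classes.
We call $\{x^k\}_{k\ge0}$ a \emph{limit trajectory} of the class if there are sequences $\{w_j^k\}_k$ in the class, with lengths tending to infinity, such that
\[
\bar w\neq w_j^0\to\bar w,\qquad \sup_k\|B_j^k-B\|\to0,\qquad \frac{w_j^k-\bar w}{\|w_j^0-\bar w\|}\to x^k\quad\text{for each }k .
\]
After passing to a diagonal subsequence, each branch $\I_k$ is independent of $j$ for large $j$.
By Lemma~\ref{lem:limit}, $x^k\in\C_{\I_k}$ for $k\ge1$, and the pair $(x,y)=(x^k,x^{k+1})$ satisfies \eqref{eq:lima} and \eqref{eq:limb} for the branch $\I_{k+1}$.

\begin{lemma}\label{lem:transfer}
Let $r\in(0,1)$.
If every limit trajectory of a class has an index $k\ge1$ with $\|x^k\|<r^k$, then the class converges locally with rate $r$.
\end{lemma}

\begin{proof}
Put $\varepsilon_N=\varepsilon_0M^{-N}/N$.
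We claim that, for some $N$, every sequence in the class with at least $N$ steps, $0<\|w^0\|\le\varepsilon_N$ and $\|B^k-B\|\le\varepsilon_N$ has an index $1\le k\le N$ with $\|w^k\|\le r^k\|w^0\|$.
If not, there is a counterexample for every $N$.
By Lemma~\ref{lem:bound}, it satisfies $r^k\le\|w^k\|/\|w^0\|\le M^k$ for $k\le N$.
A diagonal subsequence then produces a limit trajectory with $\|x^k\|\ge r^k$ for all $k$, contrary to the hypothesis.

A tail of a sequence in the class is again in the class, so the claim can be applied repeatedly.
It gives indices, at most $N$ apart, at which $\|w^k\|\le r^k\|w^0\|$.
In the $N$ steps after such an index, the error grows by a factor of at most $M^N$.
If an iterate equals $0$, so do all later ones.
The assertion follows with $\Gamma=(M/r)^N$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\{x^k\}$ be a limit trajectory of monotone sequences, let $k\ge1$, and put $x=x^k$, $y=x^{k+1}$, $\I=\I_k$ and $\J=\I_{k+1}$.
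Then, for all $\eta'\in\Lambda_\J$ and $d\in\C_\I$,
\begin{equation}\label{eq:compare}
x^\top W(\eta')(y-\hf x)+\hf\|y-x\|_B^2\ \le\ \max_{\eta\in\Lambda_\I}x^\top W(\eta)(d-\hf x)+\hf\|d-x\|_B^2 .
\end{equation}
For optimal sequences, \eqref{eq:compare} holds for all $k\ge0$ and all $\I\in\PP$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bound}, rescaled solutions of $\QP_\I(w_j^k,B_j^k)$ converge along a subsequence to some $\hat y$.
Let $\hat\eta\in\Lambda_\I$ and $\hat b$ be given by Lemma~\ref{lem:limit}.
The convex function $d\mapsto x^\top W(\hat\eta)(d-\hf x)+\hf\|d-x\|_B^2$ has the gradient $\hat b$ at $\hat y$.
By \eqref{eq:lima}, it is minimized over $\C_\I$ at $\hat y$.
Thus, by \eqref{eq:limc}, the limit of the rescaled values $v_\I$ is at most the right-hand side of \eqref{eq:compare}.
By \eqref{eq:limb} and \eqref{eq:limc}, along a further subsequence, the limit of the rescaled values $v_\J$ is at least the left-hand side.
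The claim follows from $v_\J\le v_\I$.
\end{proof}

\subsection{Local convergence of the SQPCC method}\label{sec:main}
For $0<\alpha\le\beta$, let $D(\alpha,\beta)\subset\mathbb C$ be the closed disc that has the real interval $[1-\beta,1-\alpha]$ as a diameter.
Define
\begin{equation}\label{eq:rates}
\rB(\alpha,\beta)=\max_{z\in D(\alpha,\beta)}\big(|z|+|z-\hf|\big),\qquad
\rS(\alpha,\beta)=\max_{z\in[1-\beta,1-\alpha]}\big(|z|+|z-\hf|\big).
\end{equation}

The proof of the main theorem rests on the choice $d=x/2$ in \eqref{eq:compare}.
At this midpoint between the iterate and the solution, the second-order term in \eqref{eq:taylor} vanishes for all constraints at once.
The unknown multipliers of the subproblem therefore drop out.
The same cancellation lies behind the known halving of the error by Newton's method at singular solutions~\cite{Griewank1985}.

\begin{theorem}[SQPCC local convergence at B-stationary points]\label{th:main}
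Let Assumption~\ref{ass:main} hold, and let $B\succeq0$ be positive definite on $\Sp$.
Suppose that $0<\alpha\le\beta$ and that for each $\I\in\PP$ there is a multiplier $\eta_\I\in\Lambda_\I$ with
\begin{equation}\label{eq:bounds}
\alpha\|d\|_B^2\le d^\top W(\eta_\I)d\le\beta\|d\|_B^2\qquad\text{for all }d\in\Sp .
\end{equation}
\begin{enumerate}[(a)]
\item The monotone sequences converge locally with every rate $r$ such that $\rB(\alpha,\beta)<r<1$.
\item If $\eta_\I$ does not depend on $\I$, so that $\bar w$ is S-stationary, they converge locally with every rate $r$ such that $\rS(\alpha,\beta)<r<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer}, it suffices to show that every limit trajectory of monotone sequences satisfies $\|x^k\|=o(r^k)$.
Part~I derives a one-step inequality, and Parts~II and~III deduce (a) and (b).

\textbf{Part I.}
Equip $\Sp$ with the inner product $\langle\cdot,\cdot\rangle_B$.
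For $\J\in\PP$, let $E_\J$ be the self-adjoint operator on $\Sp$ defined by
\[
\langle E_\J d,d'\rangle_B=d^\top\big(B-W(\eta_\J)\big)d'.
\]
By \eqref{eq:bounds}, its spectrum lies in $[1-\beta,1-\alpha]$.
Let $k\ge1$, $x=x^k$, $y=x^{k+1}$, $\J=\I_{k+1}$ and $E=E_\J$.
Then $x,y\in\Sp$ and $x/2\in\C_{\I_k}$.
Lemma~\ref{lem:compare} with $d=x/2$ and $\eta'=\eta_\J$ gives
\[
\langle x-Ex,\,y-\hf x\rangle_B+\hf\|y-x\|_B^2\le\tfrac18\|x\|_B^2 .
\]
Expanding the squares shows that
\begin{equation}\label{eq:square}
\langle x-Ex,\,y-\hf x\rangle_B+\hf\|y-x\|_B^2-\tfrac18\|x\|_B^2=\hf\|y-Ex\|_B^2-\hf\|\hf x-Ex\|_B^2 .
\end{equation}
Hence
\begin{equation}\label{eq:ball}
\|y-Ex\|_B\le\|\hf x-Ex\|_B .
\end{equation}

\textbf{Part II.}
If $x=0$, then $y=0$.
Otherwise write $Ex=ax+x'$ with $\langle x,x'\rangle_B=0$, and put $z=a+\mathrm i\,\|x'\|_B/\|x\|_B$.
Then $\|Ex-cx\|_B=|z-c|\,\|x\|_B$ for every real $c$.
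For the center $c=1-(\alpha+\beta)/2$, the spectral bounds give $|z-c|\le(\beta-\alpha)/2$, that is, $z\in D(\alpha,\beta)$.
By \eqref{eq:ball},
\[
\|y\|_B\le\|Ex\|_B+\|\hf x-Ex\|_B=\big(|z|+|z-\hf|\big)\|x\|_B\le\rB(\alpha,\beta)\|x\|_B .
\]
This holds for all $k\ge1$, which proves (a).

\textbf{Part III.}
Now $E$ is the same in every step.
With $A=2E-\hf\,\mathrm{id}$, inequality \eqref{eq:ball} is equivalent to
\begin{equation}\label{eq:sector}
\langle y-\hf x,\ y-Ax\rangle_B\le0 .
\end{equation}
For real $z$ we have $|z|+|z-\hf|=\max\{\hf,|2z-\hf|\}$.
Thus $\rS=\rS(\alpha,\beta)$ is at least $\hf$, and the spectrum of $A$ lies in $[-\rS,\rS]$.
Fix $s\in(\rS,r)$.
The operators $s\,\mathrm{id}\pm A$ are positive definite, and so is $P=2s^2\,\mathrm{id}-A$, because $2s^2>s$.
We use the identity
\begin{equation}\label{eq:sos}
\begin{aligned}
4s^2\langle y-\hf x,\,y-Ax\rangle_B={}&\langle Py,y\rangle_B-s^2\langle Px,x\rangle_B\\
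&+(s-\hf)\big\langle(s\,\mathrm{id}-A)(y+sx),\,y+sx\big\rangle_B\\
&+(s+\hf)\big\langle(s\,\mathrm{id}+A)(y-sx),\,y-sx\big\rangle_B .
\end{aligned}
\end{equation}
To verify it, diagonalize $A$.
In a coordinate with eigenvalue $a$, both sides equal $4s^2y^2-4s^2(a+\hf)xy+2s^2ax^2$.
The last two terms in \eqref{eq:sos} are nonnegative.
Hence \eqref{eq:sector} gives $\langle Px^{k+1},x^{k+1}\rangle_B\le s^2\langle Px^k,x^k\rangle_B$ for all $k\ge1$.
Therefore $\|x^k\|=O(s^k)$, which proves (b).
\end{proof}

Identity \eqref{eq:sos} is an explicit instance of the circle criterion of control theory; see \cite{Lessard2016} for the use of such arguments in the analysis of algorithms.

We now interpret the rates.
The condition $|z|+|z-\hf|<1$ describes the interior of the ellipse with foci $0$ and $\hf$ and vertices $-\frac14$ and $\frac34$.
Case~(b) gives convergence if the interval $[1-\beta,1-\alpha]$ lies inside this ellipse, that is, if $\frac14<\alpha\le\beta<\frac54$.
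Case~(a) needs the whole disc to lie inside.
For a relative Hessian error $\kappa\in[0,1)$, both maxima are attained at $z=-\kappa$, so that
\begin{equation}\label{eq:kappa}
\rB(1-\kappa,1+\kappa)=\rS(1-\kappa,1+\kappa)=\hf+2\kappa .
\end{equation}
In particular, suppose that one common multiplier $\bar\eta$ has $W(\bar\eta)$ positive definite on $\Sp$.
Adding a large multiple of the orthogonal projector onto $\Sp^\perp$ gives a positive definite $B$ with $\kappa=0$.
The monotone sequences then converge with every rate above $\hf$, whatever the conditioning of the problem.

\begin{remark}\label{rem:compare}
The threshold $\frac14$ arises only when nonunique multipliers and branch changes occur together.
Let $\alpha=1-\kappa$ and $\beta=1+\kappa$ with $\kappa<1$, and consider a step $k\geq1$ of a limit trajectory.

Suppose first that \eqref{eq:bounds} holds for all multipliers of all branches.
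Under MPCC--LICQ this is no additional requirement, since there is only one multiplier.
Then $b^\top y=0$ in \eqref{eq:lima} gives $\|y\|_B^2=x^\top(B-W(\eta))y\le\kappa\|x\|_B\|y\|_B$.
Hence all branch sequences converge locally with every rate in $(\kappa,1)$.

Suppose instead that $\PP$ consists of one branch.
Then \eqref{eq:lima} with $d=x/2$, together with \eqref{eq:limb}, gives \eqref{eq:sector} with $A=E$.
The argument of Part~III yields every rate in $(\max\{\hf,\kappa\},1)$.
In both cases the classical condition $\kappa<1$ suffices.
\end{remark}

The constraint qualification can be removed by the elastic mode, cf.~\cite{Anitescu2005}.
For $\pi>0$, consider the MPCC
\begin{equation}\label{eq:elastic}
\begin{aligned}
\min_{w,p,q,t}\quad& f(w)+\pi t\\
\text{s.t.}\quad& \pm h(w)\le t,\quad g(w)\le t,\quad \pm(G(w)-p)\le t,\quad \pm(H(w)-q)\le t,\\
& t\ge0,\quad 0\le p\perp q\ge0,
\end{aligned}
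\end{equation}
where the scalar $t$ bounds every component.

\begin{corollary}\label{cor:elastic}
Let $\bar w$ be a B-stationary point of \eqref{eq:mpcc}, with no constraint qualification assumed.
Let $B\succeq0$ be positive definite on $\Sp$, let \eqref{eq:bounds} hold, and let $\pi>\max_\I\|\eta_\I\|_1$.
Then the conclusions of Theorem~\ref{th:main} hold for \eqref{eq:elastic} at $(\bar w,G(\bar w),H(\bar w),0)$ with the matrix $\diag(B,0)$.
\end{corollary}

\begin{proof}
The set $\PP$ is unchanged.
MPCC--MFCQ holds, since $p$ and $q$ are coordinates and increasing $t$ makes all other active constraints strictly feasible.
For $\I\in\PP$ and $\eta_\I=(\lambda,\mu,\xi,\nu)$, assign the positive and negative parts of $\lambda$, $-\xi$ and $-\nu$ to the three two-sided constraints.
Assign $\mu$ to $g\le t$, assign $(\xi,\nu)$ to $(p,q)$, and assign $\pi-\|\eta_\I\|_1$ to $t\ge0$.
The resulting Lagrangian equals $\Lag(w,\eta_\I)$.
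So this is a multiplier of the branch, with Hessian $\diag(W(\eta_\I),0)$.
As the bound $t\ge0$ has a positive multiplier, the critical cone is $\{(d,\nabla G(\bar w)^\top d,\nabla H(\bar w)^\top d,0)\mid d\in\C_\I\}$.
Hence all hypotheses of Theorem~\ref{th:main} carry over.
\end{proof}

\subsection{Local convergence under quadratic growth}
If the Hessians of the branches differ too much, no matrix $B$ gives $\rB<1$.
The next result shows that a sufficiently large matrix still works.
It needs neither monotonicity nor a multiplier whose Hessian is positive on a whole critical cone, but its rate depends on the problem.

\begin{theorem}[Linear convergence and quadratic growth]\label{th:growth}
Under Assumption~\ref{ass:main}, the following statements are equivalent.
\begin{enumerate}[(i)]
\item Quadratic growth holds at $\bar w$.
\item For every sufficiently large $\sigma$, the branch sequences with $B=\sigma\,\mathrm{id}$ converge locally with some rate $r<1$.
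\item For every sufficiently large $\sigma$, the optimal sequences with $B=\sigma\,\mathrm{id}$ converge locally with some rate $r<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L$ be the maximum of $\|W(\eta)\|$ over $\bigcup_{\I\in\PP}\Lambda_\I$.
The implication (ii)$\Rightarrow$(iii) is immediate.

(i)$\Rightarrow$(ii).
Let $Z_\sigma$ be the set of all tuples $(x,y,\I,\eta)$ with $\|x\|=1$, $y\in\C_\I$ and $\eta\in\Lambda_\I$ that satisfy \eqref{eq:lima} and \eqref{eq:limb} for $B=\sigma\,\mathrm{id}$.
On $Z_\sigma$, the equation $b^\top y=0$ reads
\begin{equation}\label{eq:energy}
-x^\top W(\eta)y=\sigma\big(\|y\|^2-x^\top y\big)=\tfrac\sigma2\big(\|y\|^2-1+\|y-x\|^2\big).
\end{equation}
In particular $\|y\|\le1+L/\sigma$, so $Z_\sigma$ is compact.

We claim that $\|y\|<1$ on $Z_\sigma$ for all large $\sigma$.
Otherwise there are $\sigma_j\to\infty$ and tuples $(x_j,y_j,\I,\eta_j)\in Z_{\sigma_j}$ with $\|y_j\|\ge1$.
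By \eqref{eq:energy}, $y_j-x_j\to0$ and $x_j^\top W(\eta_j)y_j\le0$.
A limit point thus has $y=x\in\C_\I$, $\|x\|=1$ and $x^\top W(\eta)x\le0$.
Passing to the limit in \eqref{eq:limb} gives $\psi_\I(x)=x^\top W(\eta)x\le0$, which contradicts \eqref{eq:nogap}.

For large $\sigma$, compactness now gives $s<1$ with $\|y\|\le s$ on $Z_\sigma$.
By homogeneity, every limit trajectory satisfies $\|x^{k+1}\|\le s\|x^k\|$.
Lemma~\ref{lem:transfer} gives (ii) with any $r\in(s,1)$.

(iii)$\Rightarrow$(i).
Suppose that \eqref{eq:nogap} fails, so that $\psi_{\I_0}(x^0)\le0$ for some $\I_0\in\PP$ and some unit vector $x^0\in\C_{\I_0}$.
Take $\sigma>L$ as in (iii).
The optimal sequences with $B^k=B$ that start at $x^0/j$ yield a limit trajectory with $x^k\to0$.
Apply \eqref{eq:compare} with $\I=\I_k$ and $d=x^k$, and use
\[
2x^\top W(\eta')(y-\hf x)=y^\top W(\eta')y-(y-x)^\top W(\eta')(y-x).
\]
Maximizing over $\eta'\in\Lambda_{\I_{k+1}}$, we obtain
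\[
\psi_{\I_{k+1}}(x^{k+1})+(\sigma-L)\|x^{k+1}-x^k\|^2\le\psi_{\I_k}(x^k)\qquad\text{for all }k\ge0 .
\]
The numbers $\psi_{\I_k}(x^k)$ are therefore nonpositive and nonincreasing, and they tend to $0$.
So they all vanish, and $x^k=x^0$ for all $k$.
This contradicts $x^k\to0$.
\end{proof}

\section{Lower bounds and counterexamples}\label{sec:examples}

\subsection{On the sharpness of the rates}
One family of problems shows that neither the rates nor the monotonicity requirement in Theorem~\ref{th:main} can be improved.

\begin{theorem}[Sharpness]\label{th:sharp}
Let $0<\alpha\le\beta$, let $\rho$ be $\rB(\alpha,\beta)$ or $\rS(\alpha,\beta)$, and let $r>\hf$ with $r\ne\rho$.
There are an MPCC in the variables $w=(x_1,x_2,t)$ with the single pair $0\le x_1\perp x_2\ge0$, a matrix $B\succeq0$ and a number $\delta_0>0$ with the following properties.
\begin{enumerate}[(a)]
\item The point $\bar w=0$ is B-stationary and satisfies MPCC--MFCQ, the matrix $B$ is positive definite on $\Sp$, and \eqref{eq:bounds} holds.
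In the case of $\rS$, the multiplier $\eta_\I$ does not depend on $\I$.
\item At every point with $x=\delta e_1$ and $0<\delta\le\delta_0$, the QPCC \eqref{eq:qpcc} with the matrix $B$ has exactly two B-stationary points.
Both are S-stationary, and their $x$-components are $\hf\delta e_1$ and $r\delta e_2$.
\item The unique global solution of this QPCC is the second point if $r<\rho$, and the first if $r>\rho$.
\end{enumerate}
Statements (b) and (c) also hold with $e_1$ and $e_2$ exchanged.
\end{theorem}

\begin{proof}
\textbf{Part I: construction.}
Let $z$ attain the relevant maximum in \eqref{eq:rates}, with $\operatorname{Im}z\ge0$.
If $r<\rho$, then $z\neq0$ and $r-|z|<|z-\hf|$.
Also $|z|-r<|z|-\hf\le|z-\hf|$.
Hence we can choose $\theta\in(0,\pi)$, equal or close to $\arg z$, such that
\begin{equation}\label{eq:theta}
|re^{\mathrm i\theta}-z|<|z-\hf| .
\end{equation}
If $r>\rho$, take any $\theta\in(0,\pi)$.
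Then $|re^{\mathrm i\theta}-z|\ge r-|z|>|z-\hf|$, so \eqref{eq:theta} is strictly reversed.
Put
\[
B_0=\begin{pmatrix}1&\cos\theta\\ \cos\theta&1\end{pmatrix},\qquad
N=\begin{pmatrix}2r&1\\1&2r\end{pmatrix},\qquad
\Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=\diag(B_0,0).
\]
Identify $(\R^2,\langle\cdot,\cdot\rangle_{B_0})$ isometrically with $\mathbb C$ by $e_1\mapsto1$ and $e_2\mapsto e^{\mathrm i\theta}$.
In the case of $\rB$, set $\chi=1$ and $E\zeta=c\zeta+(z-c)\bar\zeta$, where $c=1-(\alpha+\beta)/2$.
This operator is self-adjoint with eigenvalues $c\pm|z-c|$.
In the case of $\rS$, the number $z$ is real, and we set $\chi=0$ and $E\zeta=z\zeta$.
In both cases the spectrum of $E$ lies in $[1-\beta,1-\alpha]$, and $Ee_1$ corresponds to $z$.
Define symmetric matrices by $d^\top Q_2d'=\langle d-Ed,d'\rangle_{B_0}$ and $Q_1=\Pi Q_2\Pi$.
Since $\Pi B_0\Pi=B_0$, both lie between $\alpha B_0$ and $\beta B_0$.
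They coincide if $\chi=0$.

With a constant $\sigma>0$ to be chosen below, consider
\begin{equation}\label{eq:family}
\begin{aligned}
\min_{x,t}\quad& t\\
\text{s.t.}\quad& \hf x^\top(Q_1\pm\sigma N)x-\chi x_2\le t,\qquad \hf x^\top(Q_2\pm\sigma N)x-\chi x_1\le t,\\
&0\le x_1\perp x_2\ge0 .
\end{aligned}
\end{equation}
This problem is invariant under the exchange of $x_1$ and $x_2$.
The $t$-direction shows that MPCC--MFCQ holds at $0$.
Let branch $i$ be the one on which $x$ is a nonnegative multiple of $e_i$.
Its critical cone is the ray through $(e_i,0)$, so $\Sp=\R^2\times\{0\}$.
The weights $\hf,\hf$ on the two constraints containing $Q_i$ determine a multiplier of branch $i$, with Hessian $\diag(Q_i,0)$.
If $\chi=0$, this multiplier has $\xi=\nu=0$ and serves both branches.
This proves (a).

\textbf{Part II: the subproblem.}
Linearize at a point with $x=\delta e_1$, and write the new $x$-component on branch $i$ as $\delta se_i$ with $s\ge0$.
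For the moment, drop the two constraints that contain $Q_{3-i}$.
After eliminating $t$ and dividing by $\delta^2$, the objective of the branch is
\begin{equation}\label{eq:reduced}
e_1^\top Q_i(se_i-\hf e_1)+\hf\|se_i-e_1\|_{B_0}^2+\sigma\big|e_1^\top N(se_i-\hf e_1)\big| .
\end{equation}
The last term equals $2r\sigma|s-\hf|$ for $i=1$ and $\sigma|s-r|$ for $i=2$.
The other terms form a convex quadratic function of $s$ that does not depend on $\sigma$.
We fix $\sigma$ so large that the unique minimizers are $s=\hf$ and $s=r$, respectively.

If $\chi=0$, the dropped constraints repeat the retained ones.
If $\chi=1$, their linearized left-hand sides equal $-\delta s+O(\delta^2)$, while $t=O(\delta^2)$.
They therefore hold at both minimizers for all $\delta$ up to some $\delta_0>0$.
We have thus found the unique solution of each branch.
At both solutions exactly one of $x_1,x_2$ is positive, so both are S-stationary for the QPCC.
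Every B-stationary point solves a branch, so there are no others.
This proves (b).

The minimum of \eqref{eq:reduced} is $\frac18$ on branch $1$.
By \eqref{eq:square}, on branch $2$ it is
\[
\tfrac18+\hf\big(|re^{\mathrm i\theta}-z|^2-|z-\hf|^2\big).
\]
Now (c) follows from \eqref{eq:theta} and its reverse.
The last assertion follows by symmetry.
\end{proof}

We draw two conclusions.
First, with globally solved subproblems, $\|x^k\|$ can be multiplied in every step by $\hf$ or by any factor in $(\hf,\rho)$, as long as $\|x^k\|\le\delta_0$.
So \eqref{eq:rates} gives the exact worst-case rates.
If $\rho>1$, there are problems on which the iterates leave a fixed neighborhood of a strict local minimizer from arbitrarily close starting points.
By \eqref{eq:kappa}, this happens for every $\kappa\in(\frac14,1)$.

Second, for $r>\rho$, always choosing the second point in (b) gives a sequence of S-stationary points of the QPCCs that grows by the arbitrary factor $r$.
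This includes the case $\alpha=\beta=1$.
Stationarity of the subproblem solutions therefore cannot replace \eqref{eq:monotone}.
The failure differs from the example of Leyffer and Munson~\cite{Leyffer2007}, where the iterates are attracted to a point that is not B-stationary.
Here they are repelled from a minimizer.

\begin{example}
For $\alpha=0.3$ and $\beta=1.2$ we have $\rS=0.9$, whereas $z=0.25+0.45\,\mathrm i$ shows that $\rB>1.02$.
The same spectral bounds thus guarantee convergence with a common multiplier and permit divergence without one.
\end{example}

\begin{example}
Enlarging the Hessian can destroy convergence.
Let $\alpha=\beta=\frac15$, so that $\rS=1.1$, and take \eqref{eq:family} with $\chi=0$ and $r=1.05$.
With the common multiplier $\bar\eta$ we have $B=5W(\bar\eta)$, and the optimal sequences starting at $x=\delta e_1$ move away from the solution.
For the same problem, Theorem~\ref{th:main} shows that the matrix $W(\bar\eta)$ gives convergence with every rate above $\hf$.
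\end{example}

\subsection{On the exact-Hessian method}
The exact-Hessian method sets $B^k=\nabla^2_{ww}\Lag(w^k,\eta^k)$, where $\eta^k$ is the multiplier of the previous subproblem.
After a branch change, this matrix belongs to the branch that has just been left.
To see that this can make the method fail, let $Q_1=\diag(1,3)$ and $Q_2=\diag(3,1)$, and consider
\begin{equation}\label{eq:exact}
\min_{x\in\R^2,\ p,q,t\in\R}\ t+p^2+q^2\quad\text{s.t.}\quad
\hf x^\top Q_1x-p\le t,\quad \hf x^\top Q_2x-q\le t,\quad 0\le p\perp q\ge0 .
\end{equation}
The linear part follows the standard examples of B-stationary points that are not S-stationary~\cite{Scheel2000}.
MPCC--MFCQ holds at the origin.
Stationarity there means $\mu=(1-\tau,\tau)$, $\xi=\tau-1$ and $\nu=-\tau$ with $\tau\in[0,1]$.
The branch $p=0$ requires $\nu\geq0$, hence $\tau=0$, and the branch $q=0$ requires $\tau=1$.
So the origin is B-stationary but not S-stationary, and each branch has a unique multiplier.

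The Lagrangian Hessian is $\diag(Q(\tau),2,2,0)$ with $Q(\tau)=(1-\tau)Q_1+\tau Q_2$.
It is positive definite on $\Sp=\{t=0\}$, and each branch satisfies the strong second-order sufficient condition.
A unique multiplier and second-order sufficiency imply local quadratic convergence of classical SQP for smooth data~\cite{Bonnans1994}.
This applies to either branch.

\begin{proposition}\label{prop:exact}
There is $\varepsilon>0$ with the following property.
Apply exact-Hessian SQPCC with globally solved subproblems to \eqref{eq:exact}, starting with the multiplier $\tau^0=0$ at any point with $0<\|x^0\|\le\varepsilon$ and $\frac53<|x_2^0/x_1^0|<\frac95$.
Then $\|x^k\|>\varepsilon$ for some $k$.
\end{proposition}

\begin{proof}
Let $x\neq0$ and $\tau\in[0,1]$ be the current values, and put $\ell_i(y)=x^\top Q_i(y-\hf x)$.
In terms of the new point $(y,p,q,t)$, the subproblem is
\[
\min\ t+p^2+q^2+\hf\|y-x\|_{Q(\tau)}^2\quad\text{s.t.}\quad \ell_1(y)-p\le t,\quad\ell_2(y)-q\le t,\quad 0\le p\perp q\ge0 .
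\]
Each branch has a unique solution.
Its multiplier is $(1-\tau^+,\tau^+)$ with $\tau^+\in[0,1]$, and
\begin{equation}\label{eq:exactstep}
y=x-Q(\tau)^{-1}Q(\tau^+)x .
\end{equation}
In particular $\ell_i(y)=O(\|x\|^2)$.
Here and below, the implied constants are absolute.

On the branch $p=0$, the optimality condition for $q$ gives $\tau^+=2q$.
If $q>0$, the second constraint is active, so $q\le\ell_2(y)-\ell_1(y)$.
Thus $\tau^+=O(\|x\|^2)$, and $t=\ell_1(y)$ for small $x$.
In the same way, $1-\tau^+=2p=O(\|x\|^2)$ and $t=\ell_2(y)$ on the branch $q=0$.
With $i=1$ for the branch $p=0$ and $i=2$ for the branch $q=0$, the optimal values are therefore
\begin{equation}\label{eq:exactvalue}
\hf x^\top\big(Q_i-Q_iQ(\tau)^{-1}Q_i\big)x+O(\|x\|^4).
\end{equation}

Suppose that $\|x\|\le\varepsilon$, $\tau=O(\|x\|^2)$ and $\vartheta:=|x_2/x_1|\in[\frac32,2]$.
Up to $O(\|x\|^4)$, the two values \eqref{eq:exactvalue} are $0$ and $\frac13x_2^2-3x_1^2\le-\frac13\|x\|^2$.
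For small $\varepsilon$, the global solution thus lies on the branch $q=0$.
By \eqref{eq:exactstep},
\[
y_1=\big(-2+O(\|x\|^2)\big)x_1,\qquad y_2=\big(\tfrac23+O(\|x\|^2)\big)x_2 .
\]
Since $(4+\frac49\vartheta^2)/(1+\vartheta^2)\ge\frac{52}{45}$, we obtain, for small $\varepsilon$,
\begin{equation}\label{eq:induction}
\|y\|\ge1.05\,\|x\|,\qquad 1-\tau^+=O(\|y\|^2),\qquad \Big|\frac{y_1}{y_2}\Big|=\frac3\vartheta\big(1+O(\|x\|^2)\big).
\end{equation}
The same statements hold after exchanging the two coordinates of $x$, the two branches, and $\tau$ with $1-\tau$.

Let $\vartheta_k=|x_2^k/x_1^k|$ for even $k$ and $\vartheta_k=|x_1^k/x_2^k|$ for odd $k$.
As long as $\|x^k\|\le\varepsilon$ and $\vartheta_k\in[\frac32,2]$, the estimates \eqref{eq:induction} apply inductively and give
\[
\big|\log(\vartheta_{k+1}/\sqrt3)\big|\le\big|\log(\vartheta_k/\sqrt3)\big|+O(\|x^k\|^2).
\]
The norms grow geometrically, so the error terms add up to $O(\varepsilon^2)$.
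The intervals $(\frac53,\frac95)$ and $[\frac32,2]$ are both symmetric about $\sqrt3$ on the logarithmic scale, and the second is strictly wider.
Hence, for small $\varepsilon$, the ratio $\vartheta_k$ stays in $[\frac32,2]$.
The geometric growth then continues until $\|x^k\|>\varepsilon$.
\end{proof}

For comparison, the constant matrix $B=\diag(2,2,2,2,0)$ satisfies \eqref{eq:bounds} for both multipliers of \eqref{eq:exact}, with $\alpha=\hf$ and $\beta=\frac32$.
By Remark~\ref{rem:compare}, all branch sequences with this matrix converge locally with every rate above $\hf$.

\section{Conclusions and future work}\label{sec:conclusion}
We have determined the worst-case local rate of unregularized, monotone SQPCC at B-stationary points under MPCC--MFCQ, for nearly constant positive semidefinite Hessian approximations.
The rate depends only on spectral bounds for one multiplier per branch.
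For a relative error $\kappa$ it is $\hf+2\kappa$.
The term $\hf$ comes from the nonuniqueness of the multipliers, and the loss compared with $\max\{\hf,\kappa\}$ comes from the branch changes.
What the analysis needs from a QPCC solver is a comparison with the previous branch, which costs one convex quadratic program.

Several questions remain open.
Our arguments do not cover Hessian approximations that vary by more than a small amount, such as quasi-Newton updates, and they do not decide the borderline case in which the rate \eqref{eq:rates} equals one.
They also give no explicit radius of convergence.
For model predictive control, it would be useful to have estimates that are uniform under perturbations of the problem, since a perturbation can change both the multiplier sets and the set of branches through the solution.

\begin{thebibliography}{99}
\small

\bibitem{Anitescu2002}
M.~Anitescu.
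On the rate of convergence of sequential quadratic programming with nondifferentiable exact penalty function in the presence of constraint degeneracy.
\emph{Math. Program.} 92, 359--386 (2002).

\bibitem{Anitescu2005}
M.~Anitescu.
On using the elastic mode in nonlinear programming approaches to mathematical programs with complementarity constraints.
\emph{SIAM J. Optim.} 15, 1203--1236 (2005).

\bibitem{Benko2016}
M.~Benko and H.~Gfrerer.
An SQP method for mathematical programs with complementarity constraints with strong convergence properties.
\emph{Kybernetika} 52, 169--208 (2016).

\bibitem{Bock1987}
H.~G. Bock.
\emph{Randwertproblemmethoden zur Parameteridentifizierung in Systemen nichtlinearer Differentialgleichungen}.
Bonner Mathematische Schriften 183 (1987).

\bibitem{Bonnans1994}
J.~F. Bonnans.
Local analysis of Newton-type methods for variational inequalities and nonlinear programming.
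\emph{Appl. Math. Optim.} 29, 161--186 (1994).

\bibitem{BonnansShapiro}
J.~F. Bonnans and A.~Shapiro.
\emph{Perturbation Analysis of Optimization Problems}.
Springer (2000).

\bibitem{Fernandez2010}
D.~Fern\'andez and M.~V. Solodov.
Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems.
\emph{Math. Program.} 125, 47--73 (2010).

\bibitem{Griewank1985}
A.~Griewank.
On solving nonlinear equations with simple singularities or nearly singular solutions.
\emph{SIAM Rev.} 27, 537--563 (1985).

\bibitem{Hang2026}
N.~T.~V. Hang and E.~Sarabi.
Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems.
arXiv:2610.13741 (2026).

\bibitem{Hu2026}
Z.~Hu, X.~Liu, S.~Zeng and J.~Zhang.
Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints.
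arXiv:2609.29888 (2026).

\bibitem{Izmailov2014}
A.~F. Izmailov and M.~V. Solodov.
\emph{Newton-Type Methods for Optimization and Variational Problems}.
Springer (2014).

\bibitem{Lessard2016}
L.~Lessard, B.~Recht and A.~Packard.
Analysis and design of optimization algorithms via integral quadratic constraints.
\emph{SIAM J. Optim.} 26, 57--95 (2016).

\bibitem{Leyffer2007}
S.~Leyffer and T.~S. Munson.
A globally convergent filter method for MPECs.
Preprint, Argonne National Laboratory (2007).

\bibitem{Luo1996}
Z.-Q. Luo, J.-S. Pang and D.~Ralph.
\emph{Mathematical Programs with Equilibrium Constraints}.
Cambridge University Press (1996).

\bibitem{Nurkanovic2026}
A.~Nurkanovi\'c.
Local convergence results for sequential quadratic programming with complementarity constraints.
arXiv:2604.18192 (2026).

\bibitem{NurkanovicLeyffer}
A.~Nurkanovi\'c and S.~Leyffer.
A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints.
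arXiv:2501.13835 (2025).

\bibitem{NurkanovicRT}
A.~Nurkanovi\'c, A.~Pozharskiy and M.~Diehl.
Real-time algorithms for model predictive control of hybrid dynamical systems.
arXiv:2604.18432 (2026).

\bibitem{Robinson1975}
S.~M. Robinson.
Stability theory for systems of inequalities. Part~I: Linear systems.
\emph{SIAM J. Numer. Anal.} 12, 754--769 (1975).

\bibitem{Scheel2000}
H.~Scheel and S.~Scholtes.
Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity.
\emph{Math. Oper. Res.} 25, 1--22 (2000).

\bibitem{Scholtes2004}
S.~Scholtes.
Nonconvex structures in nonlinear programming.
\emph{Oper. Res.} 52, 368--383 (2004).

\bibitem{Wright1998}
S.~J. Wright.
Superlinear convergence of a stabilized SQP method to a degenerate solution.
\emph{Comput. Optim. Appl.} 11, 253--275 (1998).

\bibitem{Wu2026}
Y.~Wu, Y.~Wang and Y.~Hu.
On primal superlinear convergence of stabilized sequential quadratic programming.
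arXiv:2611.36313 (2026).

\end{thebibliography}

\end{document}
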